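\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hd}{\mathsf{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\Orl}{\ensuremath{(\mathrm{O})}}
\newcommand{\Op}{\ensuremath{(\mathrm{O}_+)}}
\newcommand{\Om}{\ensuremath{(\mathrm{O}_-)}}

\begin{document}

\title{Convergence of Differential Entropies:\\
Sharp Rates, Necessity, and Weak Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
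\maketitle

\begin{abstract}
Godavarti (2026) proved that differential entropy converges if the
densities $f_n$ converge in measure to $f$ and a superlinear (Orlicz)
moment of $\abs{\log f_n}$ stays bounded. We strengthen this theorem for
densities of finite entropy on $\Rd$. For every Orlicz bound we find the
modulus of continuity of entropy, up to an additive error no larger than
the total variation distance. Under convergence in measure, the
entropies converge if and only if $\int(f_n-f)_+\log f_n\to0$. Under
weak convergence and an Orlicz bound on $\log^-f_n$ alone, both
hypotheses of Godavarti's theorem are necessary. We then remove all
uniform tail assumptions. Let $\sigma(X)=H(X+X')-H(X)$, with $X'$ an
independent copy of $X$. If $X_n\to X$ weakly, $\sigma(X)<\infty$, and
$\Delta=\limsup\sigma(X_n)-\sigma(X)<2/27$, then
$\limsup\abs{H(X_n)-H(X)}\le\Delta/(1-\sqrt{6\Delta})$ in every
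dimension. The leading constant is optimal, and $\Delta=0$ implies both
convergence in measure and the Orlicz condition. We also find the exact
total variation rates for which the moving-exponent condition of
Godavarti and Hero suffices.
\end{abstract}

\begin{IEEEkeywords}
Differential entropy, Orlicz condition, modulus of continuity, weak
convergence, doubling constant.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Let random vectors $X_n$ with densities $f_n$ approach a random vector
$X$ with density $f$. What exactly is needed for
\begin{equation}\label{eq:conv}
  H(f_n)\to H(f),\qquad H(f)=-\int_{\Rd}f\log f,
\end{equation}
and how fast is the convergence?

Godavarti and Hero~\cite{GH}, Piera and Parada~\cite{PP}, and
Ghourchian, Gohari, and Amini~\cite{GGA} gave sufficient conditions.
Godavarti~\cite[Thm.~8]{G} unified them: \eqref{eq:conv} holds if $H(f)$
is finite, $f_n\to f$ in measure, and
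\begin{equation}\label{eq:orlicz}
  \sup_n\int f_n\,\Psi(\abs{\log f_n})<\infty
\end{equation}
for some convex superlinear $\Psi$. That paper also characterizes
\eqref{eq:conv} on bounded domains. It gives no rates, does not treat
weak convergence, and leaves necessity on $\Rd$ open. We address all
three points.

Cohen, Kontorovich, Koolyk, and Wolfer~\cite{CKKW} obtained the closest
rate that we know. It concerns discrete distributions and
$\Psi(t)=t^\alpha$, and is sharp up to a constant factor.
Visintin~\cite{Vis}, Borwein and Lewis~\cite{BL}, and Brezis~\cite{Bre}
showed that strict convexity turns weak convergence into strong
convergence. In particular, on a bounded domain it is classical that
weak convergence and \eqref{eq:conv} imply $L^1$ convergence. On $\Rd$
this implication fails (Example~\ref{ex:osc}).

To restore it we use the doubling constant $\sigma(X)=H(X+X')-H(X)$ of
entropic sumset theory~\cite{Tao,KM}. El Fartass, Gavalakis, and
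Kontoyiannis~\cite{EGK} proved that if $\sigma(X_n)$ tends to its minimum
$\frac d2\log2$, then $X_n$ is asymptotically close in $L^1$ to a
Gaussian of the same entropy. Gavalakis, Kontoyiannis, Sriramu, and
Wagner~\cite{GKSW} proved entropy-jump bounds on compact groups, where
the comparison is with the uniform law. Both works concern minimizers of
$\sigma$. Our result assumes weak convergence, which \cite{EGK} does
not, but it applies to every limit of finite entropy and finite
doubling, with explicit constants independent of $d$. To our knowledge
no such result was known.

\subsection*{Contributions}

All densities below have finite entropy.
\begin{enumerate}
\item \textbf{Sharp rate} (Section~\ref{sec:orlicz}): Among densities
with $\Psi$-moment at most $C$, the largest entropy difference at total
variation distance $\varepsilon$ is
$2\varepsilon\Psi^{-1}(C/\varepsilon)$, up to an additive $\varepsilon$
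(Theorem~\ref{thm:rate}).

\item \textbf{Necessity on $\Rd$} (Section~\ref{sec:orlicz}): Under
convergence in measure we characterize \eqref{eq:conv} with no tightness
assumption (Theorem~\ref{thm:iff}). Under weak convergence and one half
of \eqref{eq:orlicz}, we show that \eqref{eq:conv} is equivalent to the
hypotheses of Godavarti's theorem (Theorem~\ref{thm:weak}).

\item \textbf{Doubling condition} (Section~\ref{sec:doubling}): Under
weak convergence to a limit with $\sigma(X)<\infty$, an excess in
$\sigma$ below $2/27$ bounds the limiting errors in entropy and in total
variation (Theorem~\ref{thm:doubling}). For such limits, convergence in
measure and \eqref{eq:orlicz} are necessary for $H(X_n)$ and
$H(X_n+X_n')$ both to converge to their values at $X$
(Corollary~\ref{cor:equiv}).

\item \textbf{Moving exponents} (Section~\ref{sec:GH}): Bounded moments
of orders $\alpha_n\downarrow1$ and a total variation rate
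$\varepsilon_n\to0$ guarantee \eqref{eq:conv} exactly when
$(\alpha_n-1)\log(1/\varepsilon_n)\to\infty$ (Theorem~\ref{thm:GH}).
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are natural, $\log^\pm t=\max(\pm\log t,0)$, and integrands
with a factor $f$ vanish where $f=0$. A probability density (pdf) $f$ has
\emph{finite entropy} if $f\log f\in L^1$. The vectors $X_n$ and $X$ have
pdfs $f_n$ and $f$, and $H(X)=H(f)$. A prime denotes an independent copy.
We write $\Hd$ for discrete entropy, $D$ for relative entropy, $I$ for
mutual information, and $X_n\Rightarrow X$ for weak convergence of laws.
Put $\TV(f,g)=\frac12\norm{f-g}_1$. For pdfs, $f_n\to f$ in measure if
and only if $\TV(f_n,f)\to0$ \cite[Lem.~4]{G}.

Let $Q_kx=\fl{2^kx}$, coordinatewise. Its level sets are the
\emph{cells of level $k$}, and $\Pi_kf$ is obtained by averaging $f$ over
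each of them.

\subsection{Classical tools}

We use the chain rule, data processing, Pinsker's inequality
$D\ge2\TV^2$, and the following facts; see~\cite{PW}, and \cite{DLM} for
(T3) on general spaces.
\begin{enumerate}
\item[(T1)] $D$ is jointly lower semicontinuous under weak convergence.
Hence $I$ is weakly lower semicontinuous in the joint law.
\item[(T2)] The relative entropies of the restrictions of two laws to
increasing $\sigma$-fields increase to their relative entropy on the
generated $\sigma$-field.
\item[(T3)] If any two output laws of a Markov kernel $K$ are within
$\eta$ in total variation, then $D(PK\|P'K)\le\eta D(P\|P')$ for all
input laws $P,P'$. Hence $I(Z;W)\le\eta I(Z;Y)$ for a Markov chain
$Z\to Y\to W$ whose second step is $K$.
\end{enumerate}
Let $X$ have finite entropy and let $Y$ be independent of $X$. The pdf
$p$ of $X+Y$ satisfies $\int p\log^+p<\infty$ by Jensen's inequality.
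Taking the mean of $\log f(X)-\log p(X+Y)$ therefore gives
\begin{equation}\label{eq:MI}
  I(X+Y;Y)=H(X+Y)-H(X)\in[0,\infty].
\end{equation}

\subsection{One-sided Orlicz conditions}

\begin{definition}
An \emph{Orlicz function} is a convex nondecreasing
$\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(0)=0$ and $\Psi(t)/t\to\infty$.
Put $\Psi^{-1}(y)=\max\{t:\Psi(t)\le y\}$ and
$M_\Psi(f)=\int f\Psi(\abs{\log f})$. Condition \Orl{} means that
\eqref{eq:orlicz} holds for some Orlicz function. Conditions \Op{} and
\Om{} are defined with $\log^+f_n$ and $\log^-f_n$ in place of
$\abs{\log f_n}$.
\end{definition}

By the de~la Vall\'ee--Poussin theorem, these conditions say that
$\abs{\log f_n(X_n)}$, $\log^+f_n(X_n)$, and $\log^-f_n(X_n)$,
respectively, are uniformly integrable (UI). Thus \Orl{} is the
conjunction of \Op{} and \Om{}. When all entropies are finite, discarding
finitely many indices does not affect any of them.

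\begin{lemma}\label{lem:compare}
If $\log^-q_n(X_n)$ is UI for some pdfs $q_n$, then \Om{} holds.
\end{lemma}

\begin{proof}
We have $\log^-f_n\le\log^-q_n+\log^+(q_n/f_n)$. Evaluated at $X_n$, the
last term exceeds $t>0$ with probability
$\int_{\{f_n<e^{-t}q_n\}}f_n\le e^{-t}$, so it is UI.
\end{proof}

\subsection{Densities close in total variation}

We split two densities into their common part and their excesses. This
is the maximal coupling decomposition, used for discrete entropy bounds
in, for example,~\cite{Sason}. Let
$\kappa(\varepsilon)=-(1-\varepsilon)\log(1-\varepsilon)\le\varepsilon$.

\begin{lemma}\label{lem:excess}
If $f,g$ have finite entropy and $\varepsilon=\TV(f,g)$, then
\[
  H(g)-H(f)=\int(f-g)_+\log f-\int(g-f)_+\log g+r,
  \qquad \abs r\le\kappa(\varepsilon).
\]
\end{lemma}

\begin{proof}
Let $m=\min(f,g)$, so that $\int m=1-\varepsilon$. Substituting
$f=m+(f-g)_+$ and $g=m+(g-f)_+$ gives the identity with
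$r=\int m\log(f/m)-\int m\log(g/m)$. If $\varepsilon=1$, then $r=0$.
Otherwise each integral is nonnegative, and is at most
$\kappa(\varepsilon)$ by Jensen's inequality for the pdf
$m/(1-\varepsilon)$.
\end{proof}

\subsection{Densities under weak convergence}

Let $\cE$ be the class of random vectors of finite entropy with
$\Hd(\fl X)<\infty$. For $X_n,X\in\cE$, define the \emph{defects}
$a_n,b_n$ by
\begin{equation}\label{eq:ab}
  a_n=\Hd(\fl{X_n})-\Hd(\fl X),\qquad H(X_n)-H(X)=a_n-b_n .
\end{equation}
The first records entropy gained by spreading mass over many cells. The
second records entropy lost to spikes and oscillations within cells. The
comparison of $H$ with quantized entropy goes back to
R\'enyi~\cite{Renyi}.

\begin{lemma}\label{lem:defects}
Let $X_n,X\in\cE$ and $X_n\Rightarrow X$.
\begin{enumerate}
\item[(a)] Fix an invertible matrix $A$, a vector $u$, and an independent
$Z$ uniform on $[0,2^{-l})^d$. Then, with all terms finite,
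\begin{align*}
  \Hd(\fl{AX_n+u})&=\Hd(\fl{AX+u})+a_n+o(1),\\
  H(X_n+Z)&=H(X+Z)+a_n+o(1).
\end{align*}
\item[(b)] $\liminf a_n\ge0$ and $\liminf\,[b_n-2\TV(f_n,f)^2]\ge0$.
\item[(c)] Let $L$ be a surjective linear map. Then $LX_n,LX\in\cE$. If
$a_n,b_n\to0$, the defects of $LX_n\Rightarrow LX$ also tend to $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(a):} Let $V_n=\fl{AX_n+u}$ and $W_n=\fl{X_n}$, and define $V,W$
likewise. Given either variable, the other has at most $N$ possible
values, where $N$ depends only on $A$. Hence
\[
  \Hd(V_n)-\Hd(W_n)=\Hd(V_n|W_n)-\Hd(W_n|V_n)\in[-\log N,\log N].
\]
Cell boundaries are null sets for $X$, so the law of $(V_n,W_n)$
converges pointwise, and therefore in $\ell^1$. In the sum
$\sum_w\Prob(W_n=w)\Hd(V_n|W_n=w)$, the weights converge in $\ell^1$. The
entropies are at most $\log N$ and converge whenever $\Prob(W=w)>0$. Thus
$\Hd(V_n|W_n)\to\Hd(V|W)$, and likewise $\Hd(W_n|V_n)\to\Hd(W|V)$. This
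proves the first formula.

For $v\in\mathbb Z^d$ and $u\in[0,1)^d$, the pdf of $2^l(X+Z)$ at
$v+(1,\dots,1)-u$ is $\Prob(\fl{2^lX+u}=v)$. Therefore
\[
  H(X+Z)=\int_{[0,1)^d}\Hd(\fl{2^lX+u})\,du-ld\log2 .
\]
The second formula now follows by bounded convergence in $u$.

\textbf{(b):} Fatou's lemma gives $\liminf a_n\ge0$. Put
$G_k(X)=D(f\|\Pi_kf)$, so that $G_k(X)=\Hd(Q_kX)-kd\log2-H(X)$. By (a),
for each fixed $k\ge0$,
\begin{equation}\label{eq:Gk}
  G_k(X_n)=G_k(X)+b_n+o(1).
\end{equation}
By (T2), $G_0(X)-G_k(X)=D(\Pi_kf\|\Pi_0f)$ increases to $G_0(X)$. Hence
$G_k(X)\to0$, and $\TV(f,\Pi_kf)\to0$ by Pinsker's inequality. For fixed
$k$ we also have $\TV(\Pi_kf_n,\Pi_kf)\to0$. Since $\TV\le1$, the
triangle inequality and Pinsker's inequality give
\[
  2\TV(f_n,f)^2\le G_k(X_n)+4\TV(f,\Pi_kf)+o(1).
\]
Insert \eqref{eq:Gk} and let $k\to\infty$.

\textbf{(c):} By (a), an invertible map preserves $\cE$ and changes both
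defects by $o(1)$. So we may assume that $L$ is a coordinate projection.
Then $\Hd(\fl{LX})\le\Hd(\fl X)$, and $G_k(LX)\le G_k(X)$ by data
processing. If $g$ is the pdf of $LX$, both terms of
$\log g=\log\Pi_0g+\log(g/\Pi_0g)$ are thus integrable against $g$. Hence
$LX\in\cE$, and the same argument applies to $LX_n$.

Call the new defects $\tilde a_n,\tilde b_n$. By \eqref{eq:Gk},
$\tilde b_n\le G_k(X_n)+o(1)=b_n+G_k(X)+o(1)$ for every $k$. So
$\limsup\tilde b_n\le0$. Fatou's lemma for the nonnegative series
defining $\Hd(\fl{X_n}\,|\,\fl{LX_n})$ gives
$\liminf(a_n-\tilde a_n)\ge0$, so $\limsup\tilde a_n\le0$. Part (b)
supplies the lower bounds.
\end{proof}

\section{The Orlicz Condition: Rate and Necessity}\label{sec:orlicz}

\subsection{The sharp rate}

\begin{theorem}[Modulus of continuity]\label{thm:rate}
Let $\Psi$ be an Orlicz function, $C_1,C_2\ge0$, and
$0<\varepsilon\le1$. Put
\[
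  \omega=\varepsilon\Psi^{-1}(C_1/\varepsilon)
        +\varepsilon\Psi^{-1}(C_2/\varepsilon).
\]
If pdfs $f,g$ on $\Rd$ satisfy $M_\Psi(f)\le C_1$, $M_\Psi(g)\le C_2$,
and $\TV(f,g)=\varepsilon$, then
\begin{equation}\label{eq:rate}
  \abs{H(f)-H(g)}\le\omega+\kappa(\varepsilon)\le\omega+\varepsilon .
\end{equation}
For every choice of the parameters, some such pair has
$H(f)-H(g)=\omega$.
\end{theorem}

\begin{proof}
Both entropies are finite because $\Psi$ is superlinear. Jensen's
inequality for the pdf $(f-g)_+/\varepsilon\le f/\varepsilon$ gives
\begin{equation}\label{eq:jensen}
  \Psi\Bigl(\frac1\varepsilon\int(f-g)_+\abs{\log f}\Bigr)
  \le\frac{C_1}{\varepsilon}.
\end{equation}
The corresponding bound holds for $g$, so Lemma~\ref{lem:excess} gives
\eqref{eq:rate}.

For the last claim, let $L_i=\Psi^{-1}(C_i/\varepsilon)$. Take disjoint
sets $A_0,A_1,A_2$ of measures $1-\varepsilon$, $\varepsilon e^{L_1}$,
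and $\varepsilon e^{-L_2}$. The pdfs
$f=\mathbf 1_{A_0}+e^{-L_1}\mathbf 1_{A_1}$ and
$g=\mathbf 1_{A_0}+e^{L_2}\mathbf 1_{A_2}$ satisfy the constraints, with
$H(f)=\varepsilon L_1$ and $H(g)=-\varepsilon L_2$.
\end{proof}

\subsection{A characterization on $\Rd$}

Part (a) below is a splitting in the spirit of the Brezis--Lieb
lemma~\cite{BrLi}.

\begin{theorem}[Convergence in measure]\label{thm:iff}
Let $f_n,f$ be pdfs of finite entropy on $\Rd$ with $f_n\to f$ in
measure. Put $E_n^\pm=\int(f_n-f)_+\log^\pm f_n$.
\begin{enumerate}
\item[(a)] $H(f_n)-H(f)=E_n^--E_n^++o(1)$. In particular,
\[
  H(f_n)\to H(f)\quad\Longleftrightarrow\quad\int(f_n-f)_+\log f_n\to0 .
\]
\item[(b)] \Op{} holds if and only if $E_n^+\to0$, and \Om{} holds if and
only if $E_n^-\to0$.
\item[(c)] Any two of \Op{}, \Om{}, and \eqref{eq:conv} imply the third.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varepsilon_n=\TV(f_n,f)$ and
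$\tau(s)=\int_{\{\abs{\log f}>s\}}f\abs{\log f}$. Then
$\varepsilon_n\to0$, and $\tau(s)\to0$ as $s\to\infty$.

\textbf{(a):} For every $s$ we have
$\int(f-f_n)_+\abs{\log f}\le s\varepsilon_n+\tau(s)$, so this integral
tends to $0$. Apply Lemma~\ref{lem:excess} with $g=f_n$.

\textbf{(b):} Fix a sign and put $w_n=\log^\pm f_n$. Since
$E_n^\pm\le T\varepsilon_n+\int_{\{w_n>T\}}f_nw_n$, uniform integrability
gives $E_n^\pm\to0$.

Conversely, suppose $E_n^\pm\to0$, and let $m_n=\min(f_n,f)$. The
inequality $\log t\le t-1$ gives $m_n\abs{\log(f_n/f)}\le\abs{f_n-f}$.
Hence
\[
  f_nw_n\le(f_n-f)_+w_n+\abs{f_n-f}+m_n\abs{\log f}.
\]
It follows that $C=\sup_n\int f_nw_n<\infty$. By Markov's inequality,
\[
  \int_{\{w_n>T\}}f_nw_n\le E_n^\pm+2\varepsilon_n+\tau(s)+sC/T .
\]
Let $n$, $T$, and $s$ tend to infinity in that order. Each $w_n(X_n)$ is
integrable, so the sequence is UI.

\textbf{(c):} Combine (a) and (b).
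\end{proof}

\subsection{Necessity under weak convergence}

\begin{theorem}[Weak convergence]\label{thm:weak}
Let $X_n,X$ have finite entropy, with $X_n\Rightarrow X$, and assume
\Om{}. Then
\begin{equation}\label{eq:usc}
  \limsup_n\,\bigl[H(f_n)+2\TV(f_n,f)^2\bigr]\le H(f).
\end{equation}
Moreover, $H(f_n)\to H(f)$ if and only if $f_n\to f$ in measure and
\Orl{} holds.
\end{theorem}

\begin{proof}
Take a cube $K$ with $p=\Prob(X\in K)>0$. Then
$p_n=\Prob(X_n\in K)\to p$. The vectors conditioned to lie in $K$ belong
to $\cE$ and satisfy $X_n^K\Rightarrow X^K$. Their first defect tends to
$0$, because $K$ meets finitely many unit cells. If $t_n$ is their total
variation distance, Lemma~\ref{lem:defects}(b) gives
$H(X_n^K)+2t_n^2\le H(X^K)+o(1)$. Multiplying by $p_n$ and subtracting
$p_n\log p_n$, we obtain
\[
  -\int_Kf_n\log f_n+2p_nt_n^2\le-\int_Kf\log f+o(1).
\]
Next, $\TV(f_n,f)\le t_n+(1-p_n)+(1-p)$, so
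$\TV(f_n,f)^2\le p_nt_n^2+5(1-p)+o(1)$. Finally,
\[
  -\int_{K^c}f_n\log f_n\le T(1-p_n)+\gamma(T),\qquad
  \gamma(T)=\sup_n\int_{\{\log^-f_n>T\}}f_n\log^-f_n .
\]
The left side of \eqref{eq:usc} is therefore at most
$-\int_Kf\log f+(T+10)(1-p)+\gamma(T)$. Let $K\uparrow\Rd$ and then
$T\to\infty$. Since $\gamma(T)\to0$ by \Om{}, this proves
\eqref{eq:usc}.

If $H(f_n)\to H(f)$, then \eqref{eq:usc} gives convergence in measure.
Both directions of the equivalence now follow from
Theorem~\ref{thm:iff}(c).
\end{proof}

The examples use a standard fact: the entropy of a finite mixture exceeds
the weighted mean of the component entropies by an amount between $0$ and
the entropy of the weights.

\begin{example}[\Om{} cannot be replaced by \Op{}]\label{ex:osc}
Divide $[0,1]$ into $2n$ equal intervals, and let $g_n$ take the values
$2$ and $0$ on them alternately. Put
$f_n=(1-\frac1n)g_n+\frac1n2^{-n}\mathbf 1_{[0,2^n]}$ and
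$f=\mathbf 1_{[0,1]}$. The $f_n$ are uniformly bounded,
$X_n\Rightarrow X$, and $H(f_n)\to-\log2+\log2=H(f)$. However,
$\TV(f_n,f)\to1/2$.
\end{example}

\section{The Doubling Condition}\label{sec:doubling}

We now drop \Om{} as well. The defects in \eqref{eq:ab} can then cancel,
as they do in Example~\ref{ex:osc}. We show that they cannot cancel in
\[
  \sigma(X)=H(X+X')-H(X)=I(X+X';X').
\]

\begin{theorem}[Doubling controls entropy]\label{thm:doubling}
Let $X_n,X$ have finite entropy on $\Rd$, with $X_n\Rightarrow X$ and
$\sigma(X)<\infty$. Put $\Delta=\limsup_n\sigma(X_n)-\sigma(X)$, which is
nonnegative by \textup{(T1)}. If $\Delta<2/27$, then $X\in\cE$,
$X_n\in\cE$ for large $n$, and
\begin{equation}\label{eq:main}
  \limsup_n\,\bigl[a_n+(1-\sqrt{6\Delta})\,b_n\bigr]\le\Delta .
\end{equation}
Consequently,
\begin{equation}\label{eq:main2}
  \limsup_n\,\max\bigl\{\abs{H(X_n)-H(X)},\ 2\TV(f_n,f)^2\bigr\}
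  \le\frac{\Delta}{1-\sqrt{6\Delta}}\le3\Delta .
\end{equation}
\end{theorem}

The proof splits $\sigma$ by the chain rule:
\begin{equation}\label{eq:split}
  \sigma(X)=I(X+X';Q_kX')+R_k(X),\qquad
  R_k(X)=I(X+X';X'\,|\,Q_kX').
\end{equation}
If $\sigma(X)<\infty$, then $R_k(X)$ decreases to $0$ by (T2). The first
term will control $a_n$, and the second will control $b_n$. We need three
lemmas about a single distribution. Write
$\rho_X(h)=\TV(f,f(\cdot+h))$, and note that $\rho_X$ is continuous
because translation is continuous in $L^1$.

\begin{lemma}[Coarse scales]\label{lem:coarse}
Let $X,Y$ be independent, and let $B$ be a cube with
$\Prob(X\in B)\ge\theta>0$. There is a finite $c$, depending only on $B$
and $k$, such that
\[
  I(X+Y;Q_kY)\ge\theta\,\Hd(Q_kY)-c .
\]
This includes the case $\Hd(Q_kY)=\infty$.
\end{lemma}

\begin{proof}
Let $S=X+Y$, $V=Q_kY$, and $J=\mathbf 1_{\{X\in B\}}$. Since $J$ is
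independent of $V$,
\[
  I(S;V)+\log2\ge I(S,J;V)=I(S;V|J)\ge\theta\,I(S;V|J=1).
\]
Given $S$ and $J=1$, the vector $Y$ lies in $S-B$. This set meets at most
$N=N(B,k)$ cells of level $k$. So $I(S;V|J=1)\ge\Hd(V)-\log N$, and we
may take $c=\log(2N)$.
\end{proof}

\begin{lemma}[Translations]\label{lem:shift}
For every $X$ with a pdf and every $h\in\Rd$,
\[
  \rho_X(h)^2\,\bigl[1-\rho_X(h)-\Prob\bigl(Q_k(X+h)\ne Q_kX\bigr)\bigr]
  \le2R_k(X).
\]
\end{lemma}

\begin{proof}
For a cell $v$ of positive probability, let $p_v$ be the pdf of $X+X'$
given $Q_kX'=v$. Put $t(y)=\TV(f(\cdot-y),p_{Q_ky})$. Pinsker's
inequality gives
\[
  R_k(X)=\int f(y)\,D\bigl(f(\cdot-y)\,\|\,p_{Q_ky}\bigr)\,dy
  \ge2\int ft^2 .
\]
Let $w(y)=\min(f(y),f(y+h))$ if $Q_k(y+h)=Q_ky$, and let $w(y)=0$
otherwise. Then $\int w$ is at least the bracket in the statement. For
almost every $y$ with $w(y)>0$, the triangle inequality through
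$p_{Q_ky}$ gives $\rho_X(h)\le t(y)+t(y+h)$. Thus
\[
  \rho_X(h)^2\int w\le2\int w(y)\bigl[t(y)^2+t(y+h)^2\bigr]dy
  \le4\int ft^2\le2R_k(X).\qedhere
\]
\end{proof}

\begin{lemma}[Fine scales]\label{lem:fine}
Let $X\in\cE$, and suppose $\rho_X(h)\le\eta<1$ whenever
$\norm h_\infty\le2^{1-j}$. Let $Z$ be independent of $X$ and uniform on
$[0,2^{-l})^d$, with $l\ge j$. Then
\[
  (1-\eta)\bigl[H(X+Z)-H(X)\bigr]
  \le R_j(X)+\Hd\bigl(Q_j(X+Z)-Q_jX\bigr).
\]
\end{lemma}

\begin{proof}
Take $X,X',Z$ independent, and put $V=Q_jX'$ and $W=X+X'+Z$. By the chain
rule,
\[
  I(X+Z;Z)=I(W;Z|X',V)\le I(W;X',Z|V)=I(W;Z|V)+R_j(X).
\]
Given $V$, the vector $X'+Z$ lies in a fixed cube of side $2^{1-j}$. On
that cube, the kernel that adds $X$ satisfies the hypothesis of (T3).
Hence $I(W;Z|V)\le\eta\,I(X'+Z;Z|V)$. Since $V$ and $Z$ are independent,
\[
  I(X'+Z;Z|V)=I(X'+Z,V;Z)\le I(X+Z;Z)+\Hd(V|X'+Z).
\]
The last term is at most $\Hd(Q_j(X'+Z)-V)$. Finally,
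$I(X+Z;Z)=H(X+Z)-H(X)$ is finite by \eqref{eq:MI} and
Lemma~\ref{lem:defects}(a), so we may rearrange.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:doubling}]
By Lemma~\ref{lem:coarse} with $k=0$, a vector of finite entropy and
finite doubling belongs to $\cE$. After discarding finitely many indices,
this applies to $X$ and to every $X_n$.

\medskip\noindent\textbf{Step 1: the defect $a_n$.}
We claim that, for every $k\ge0$ and $\theta\in(0,1)$,
\begin{equation}\label{eq:step1}
  \limsup_n\,[\theta a_n+R_k(X_n)]\le\Delta+R_k(X).
\end{equation}
By tightness of the laws, some cube $B$ has $\Prob(X_n\in B)\ge\theta$
for all $n$. Put $S_n=X_n+X_n'$ and $V_n=Q_kX_n'$. For a finite set
$F\subset\mathbb Z^d$, let $V_n^F$ equal $V_n$ if $V_n\in F$, and a fixed
extra symbol otherwise. Define $S,V,V^F$ from $X$ in the same way.

Conditioning on $V_n\notin F$ preserves the law of $X_n$ and its
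independence from $X_n'$. So the chain rule and Lemma~\ref{lem:coarse}
give
\begin{align*}
  I(S_n;V_n)
  &=I(S_n;V_n^F)+\Prob(V_n\notin F)\,I(S_n;V_n|V_n\notin F)\\
  &\ge I(S_n;V_n^F)+\theta\bigl[\Hd(V_n)-\Hd(V_n^F)\bigr]
       -c\,\Prob(V_n\notin F),
\end{align*}
with $c$ independent of $n$ and $F$. By Lemma~\ref{lem:defects}(a),
$\Hd(V_n)=\Hd(V)+a_n+o(1)$. Also $\Hd(V_n^F)\to\Hd(V^F)\le\Hd(V)$, and
$(S_n,V_n^F)\Rightarrow(S,V^F)$ because cell boundaries are null. By
(T1),
\[
  \liminf_n\,[I(S_n;V_n)-\theta a_n]\ge I(S;V^F)-c\,\Prob(V\notin F).
\]
As $F\uparrow\mathbb Z^d$, the right side tends to $I(S;V)$ by (T2). Now
\eqref{eq:split} gives \eqref{eq:step1}.

\medskip\noindent\textbf{Step 2: uniform control of small translations.}
Fix $\eta\in(\sqrt{6\Delta},2/3)$. Then $\eta^2(1-\eta)>2\Delta$. For any
sufficiently large $k$, we can therefore choose $\beta>0$ with
\[
  \eta^2(1-\eta-\beta)>2\bigl(\Delta+R_k(X)\bigr).
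\]
Let $N_j$ be the closed set of points within sup-distance $2^{1-j}$ of
the boundary of some cell of level $k$. Choose $j\ge k$ with
$\Prob(X\in N_j)<\beta$. By weak convergence, $\Prob(X_n\in N_j)<\beta$
for large $n$. By \eqref{eq:step1} and $\liminf a_n\ge0$, we also have
$2R_k(X_n)<\eta^2(1-\eta-\beta)$ for large $n$. For these $n$ and all
$\norm h_\infty\le2^{1-j}$, Lemma~\ref{lem:shift} gives
\[
  \rho_{X_n}(h)^2\bigl(1-\rho_{X_n}(h)-\beta\bigr)<\eta^2(1-\eta-\beta).
\]
Thus the continuous function $\rho_{X_n}$ never equals $\eta$ on the
cube $\norm h_\infty\le2^{1-j}$. It vanishes at $0$ and the cube is
connected, so $\rho_{X_n}<\eta$ on the whole cube. The cube does not
depend on $n$.

\medskip\noindent\textbf{Step 3: the defect $b_n$.}
Let $Z$ be as in Lemma~\ref{lem:fine}, with $l\ge j$. By
Lemma~\ref{lem:defects}(a) and \eqref{eq:MI},
\[
  H(X_n+Z)-H(X_n)=H(X+Z)-H(X)+b_n+o(1)\ge b_n+o(1).
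\]
The vector $Q_j(X_n+Z)-Q_jX_n$ takes values in $\{0,1\}^d$ and converges
in law. Its entropy therefore tends to
$\varphi_l=\Hd(Q_j(X+Z)-Q_jX)$. By Step~2 and Lemma~\ref{lem:fine},
\[
  (1-\eta)b_n\le R_j(X_n)+\varphi_l+o(1)\le R_k(X_n)+\varphi_l+o(1).
\]
Together with \eqref{eq:step1}, this yields
\[
  \limsup_n\,[\theta a_n+(1-\eta)b_n]\le\Delta+R_k(X)+\varphi_l .
\]
As $l\to\infty$ with $j$ fixed, $\Prob(Q_j(X+Z)\ne Q_jX)\to0$, so
$\varphi_l\to0$. Then let $k\to\infty$, which reduces the right side to
$\Delta$. By Lemma~\ref{lem:defects}(b), both defects have nonnegative
lower limits, so they are bounded. We may therefore let $\theta\uparrow1$
and $\eta\downarrow\sqrt{6\Delta}$, which proves \eqref{eq:main}.
Inequality \eqref{eq:main2} follows from \eqref{eq:ab} and
Lemma~\ref{lem:defects}(b).
\end{proof}

The case $\Delta=0$ gives a converse to the Orlicz theorem on all of
$\Rd$, under weak convergence and with no uniform tail assumption.

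\begin{corollary}\label{cor:equiv}
Let $X_n,X$ have finite entropy, with $X_n\Rightarrow X$ and
$H(X+X')<\infty$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\limsup_n\sigma(X_n)\le\sigma(X)$.
\item[(ii)] $f_n\to f$ in measure, \Orl{} holds, and
$\Hd(\fl{X_n})\to\Hd(\fl X)$.
\item[(iii)] For all $m,q\ge1$ and every surjective linear
$L:\R^{md}\to\R^q$,
\[
  H\bigl(L(X_n^{(1)},\dots,X_n^{(m)})\bigr)\to
  H\bigl(L(X^{(1)},\dots,X^{(m)})\bigr)\in\R,
\]
where superscripts denote independent copies.
\item[(iv)] $H(X_n)\to H(X)$ and $H(X_n+X_n')\to H(X+X')$.
\end{enumerate}
\end{corollary}

\begin{proof}
Lemma~\ref{lem:coarse} gives $X\in\cE$.

Assume (i). By Theorem~\ref{thm:doubling}, $a_n\to0$, $f_n\to f$ in
measure, and \eqref{eq:conv} holds. The nonnegative variables
$-\log\Pi_0f_n(X_n)$ converge in law to $-\log\Pi_0f(X)$. Their means are
$\Hd(\fl{X_n})$ and converge to the finite mean of the limit, so they are
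UI for large $n$. Lemma~\ref{lem:compare} gives \Om{}, and
Theorem~\ref{thm:iff}(c) gives \Op{}. This proves (ii).

Assume (ii). Then $a_n\to0$, and $b_n\to0$ by Theorem~\ref{thm:iff}(c).
The defects of the $m$-tuples are $ma_n$ and $mb_n$, so
Lemma~\ref{lem:defects}(c) gives (iii). Finally, (iv) is a special case
of (iii), and it implies (i).
\end{proof}

\begin{example}[The leading constant is optimal]\label{ex:const}
Fix $a,b\ge0$. Let $f$, $u_n$, $v_n$ be uniform on $[0,1]$, $[0,e^{an}]$,
$[0,e^{-bn}]$, respectively. For $n\ge3$ put
$f_n=(1-\frac2n)f+\frac1nu_n+\frac1nv_n$. Then $H(f_n)-H(f)\to a-b$.

The convolution of uniform pdfs on intervals of lengths $s\ge t$ has
entropy between $\log s$ and $\log2s$. In the expansion of $f_n*f_n$, the
component $f*u_n$ therefore contributes $2a+o(1)$. All remaining
components other than $f*f$ contribute $o(1)$. Hence
\[
  \Delta=2a-(a-b)=a+b .
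\]
If $a=0$ or $b=0$, then $\abs{H(f_n)-H(f)}\to\Delta$. So the entropy
bound in \eqref{eq:main2} is asymptotically exact as $\Delta\downarrow0$.
The choice $a=b>0$ reproduces the cancellation of \cite[Ex.~6]{G}, and
$\sigma$ detects it.
\end{example}

\begin{example}[A threshold is needed]\label{ex:threshold}
Let $X$ and $U$ be uniform on $[0,1]$. Let $J_n$ be uniform on
$\{0,\dots,n-1\}$ and independent of $U$, and put $X_n=J_n/n+U/n^2$. Then
$X_n\Rightarrow X$, while $H(X_n)=-\log n\to-\infty$. For $n\ge2$ the
pieces of the sum do not overlap, so
\[
  \sigma(X_n)=\bigl[\Hd(J_n+J_n')-\log n\bigr]+H(U+U').
\]
The bracket is a Riemann sum for $H(U+U')=\sigma(X)=1/2$. Thus
$\Delta=1/2$, although the entropy error is unbounded.
\end{example}

\section{Recovering and Extending Existing Results}\label{sec:cor}

Table~\ref{tab:summary} lists the three characterizations.

\begin{table}[ht]
\centering
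\caption{Necessary and sufficient conditions for pdfs of finite entropy
on $\Rd$.}\label{tab:summary}
\begin{tabular}{@{}llll@{}}
\toprule
Assumption & Property & Equivalent condition & Reference\\
\midrule
$f_n\to f$ in measure & \eqref{eq:conv} &
$\int(f_n-f)_+\log f_n\to0$ & Thm.~\ref{thm:iff}\\
$X_n\Rightarrow X$ and \Om{} & \eqref{eq:conv} &
$f_n\to f$ in measure and \Orl{} & Thm.~\ref{thm:weak}\\
$X_n\Rightarrow X$ and $\sigma(X)<\infty$ &
\eqref{eq:conv} for $f_n$ and for $f_n*f_n$ &
$\limsup\sigma(X_n)\le\sigma(X)$ & Cor.~\ref{cor:equiv}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Godavarti's Orlicz theorem}

\begin{corollary}[cf.\ {\cite[Thm.~8]{G}}]\label{cor:G}
Let $f_n,f$ be pdfs with $f_n\to f$ in measure and $M_\Psi(f_n)\le C$ for
an Orlicz function $\Psi$. Then $f$ has finite entropy and, with
$\varepsilon_n=\TV(f_n,f)$,
\[
  \abs{H(f_n)-H(f)}
  \le2\varepsilon_n\Psi^{-1}(C/\varepsilon_n)+\varepsilon_n\to0 .
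\]
The bound is read as $0$ when $\varepsilon_n=0$.
\end{corollary}

\begin{proof}
Fatou's lemma along an almost everywhere convergent subsequence gives
$M_\Psi(f)\le C$. Apply Theorem~\ref{thm:rate}, and note that
$\Psi^{-1}(y)/y\to0$ as $y\to\infty$.
\end{proof}

The conditions of \cite{GH,PP,GGA} treated in \cite[Sec.~IV]{G} all imply
\Orl{}, so Corollary~\ref{cor:G} covers them too.

\subsection{Bounded domains and moment conditions}

\begin{corollary}[cf.\ {\cite[Thm.~7]{G}}]\label{cor:domain}
Let $X_n,X$ have finite entropy, with $X_n\Rightarrow X$. Suppose that
the sets $\{f_n>0\}$ have uniformly bounded measure, or that
$\log(1+\abs{X_n})$ is UI. Then \eqref{eq:conv} holds if and only if
$f_n\to f$ in measure and \Op{} holds.
\end{corollary}

\begin{proof}
In Lemma~\ref{lem:compare}, take $q_n$ uniform on $\{f_n>0\}$ in the
first case, and proportional to $(1+\abs x)^{-d-1}$ in the second. This
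gives \Om{}, so Theorem~\ref{thm:weak} applies.
\end{proof}

On a bounded domain, \Op{} is equivalent to uniform integrability of the
functions $f_n\abs{\log f_n}$. Indeed, for $M>1/e$ the set
$\{f_n\abs{\log f_n}>M\}$ equals $\{f_n>t\}$, where $t\log t=M$. Thus
Corollary~\ref{cor:domain} contains \cite[Thm.~7]{G}. It also gives a
converse for the class in \cite{GH,GGA} of uniformly bounded densities
with a uniformly bounded moment. For a weakly convergent sequence in that
class, \eqref{eq:conv} is equivalent to convergence in total variation.

\section{The Exact Threshold for the GH Conjecture}\label{sec:GH}

Godavarti and Hero (GH) asked in~\cite{GH} whether bounded moments of
$\abs{\log f_n}$ of orders $\alpha_n\downarrow1$ suffice for
\eqref{eq:conv}. Godavarti~\cite[Thm.~15]{G} showed that in general they
do not. The answer depends on the total variation rate as follows.

\begin{theorem}\label{thm:GH}
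Fix $C>0$, exponents $\alpha_n>1$ with $\alpha_n\to1$, and numbers
$\varepsilon_n\in(0,1)$ with $\varepsilon_n\to0$. The following are
equivalent.
\begin{enumerate}
\item[(i)] $(\alpha_n-1)\log(1/\varepsilon_n)\to\infty$.
\item[(ii)] $H(f_n)\to H(f)$ for all pdfs on $\Rd$ such that $f$ has
finite entropy, $\TV(f_n,f)\le\varepsilon_n$, and
$\int f_n\abs{\log f_n}^{\alpha_n}\le C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $s_n=C^{1/\alpha_n}\varepsilon_n^{1-1/\alpha_n}$. Condition (i) says
exactly that $s_n\to0$. Under the hypotheses in (ii), inequality
\eqref{eq:jensen} for the pair $(f_n,f)$ and $\Psi(t)=t^{\alpha_n}$ gives
$E_n^++E_n^-\le s_n$. So (i) implies (ii) by Theorem~\ref{thm:iff}(a).

Conversely, let $f=\mathbf 1_{[0,1]^d}$ and
$L_n=(C/\varepsilon_n)^{1/\alpha_n}$. On the unit cube, set
\[
  f_n(x)=\begin{cases}
    e^{L_n}, & 0\le x_1\le\varepsilon_ne^{-L_n},\\
    0, & \varepsilon_ne^{-L_n}<x_1\le\varepsilon_n,\\
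    1, & \varepsilon_n<x_1\le1 .
  \end{cases}
\]
These pdfs satisfy the hypotheses in (ii), and $H(f_n)-H(f)=-s_n$. So
(ii) implies (i).
\end{proof}

In the counterexample of~\cite{G}, $\alpha_n=1+1/\log n$ and
$\TV(f_n,f)\sim1/n$, so the product in (i) tends to $1$.

\section{Conclusion}

For densities of finite entropy on $\Rd$, we have determined the rate in
the Orlicz theorem up to an additive $\varepsilon$
(Theorem~\ref{thm:rate}) and characterized entropy convergence under
convergence in measure (Theorem~\ref{thm:iff}). Under weak convergence,
entropy convergence implies both hypotheses of the Orlicz theorem if
\Om{} holds (Theorem~\ref{thm:weak}), or if also
$H(X_n+X_n')\to H(X+X')<\infty$ (Corollary~\ref{cor:equiv}). We have not
treated limits of infinite entropy. The largest threshold for $\Delta$
below which the entropies must stay bounded lies between $2/27$ and $1/2$
(Theorem~\ref{thm:doubling} and Example~\ref{ex:threshold}), and we do
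not know its value.

\end{document}
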